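# Optimal goodness-of-fit tests for the class of all compound Poisson distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to test whether a count distribution is compound Poisson when neither the intensity nor the cluster-size law is specified. For distributions with mean at most $N$, and alternatives at a fixed, sufficiently small total variation distance, the answer is of order $N/\log N$. For alternatives whose probability of zero is bounded below, with the distance $\varepsilon$ measured on $\{0,\dots,N\}$, we also find the dependence on small $\varepsilon$: the optimal sample size is of order $N/(\varepsilon\log N)+N/(\varepsilon^2\log^3N)$. The second rate is attained by an explicit test based on the compound Poisson recursion. The first is attained by an exhaustive search, which rests on a regularized inversion of compound Poisson laws of large intensity.

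## 1 Introduction

Numbers of insurance claims, chromosome aberrations or insect larvae are often modelled as the total size of a Poisson number of independent clusters. The resulting compound Poisson (CP) laws are exactly the infinitely divisible count laws with an atom at zero. They include the negative binomial, Hermite and Neyman type A distributions.

Meintanis [17] and Batsidis, Milošević and Jiménez-Gamero [4] built goodness-of-fit (gof) tests from a differential equation for the generating function of these and related laws; see also Goffard et al. [9]. These tests require a parametric model for the cluster size. A rejection therefore does not tell us whether that model is wrong or the data are not CP at all. With the cluster-size law left free, Buchmann and Grübel [5] studied its estimation, and Klebanov et al. [15] proposed testing infinite divisibility through necessary inequalities for characteristic functions. We know of no result on the sample size needed to test the CP hypothesis itself.

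This paper finds that sample size. Among laws with mean at most $N$, at a fixed small total variation distance, testing one specified law takes order $\sqrt N$ observations in the worst case [19], and estimating the law takes order $N$. We prove that testing the CP hypothesis takes order $N/\log N$, with no assumption beyond the bound on the mean. For alternatives whose probability of zero is bounded below, with distance measured on $\{0,\dots,N\}$, we obtain the separation rate for every sample size, including its logarithmic factors.

The closest minimax results concern inequalities imposed directly on the unknown function. Juditsky and Nemirovski [12] studied tests of positivity in Gaussian noise. Aliakbarpour et al. [2] showed that testing whether $N$ probabilities all exceed a given threshold of order $1/N$ takes order $N/\log N$ observations at fixed distance, and gave the upper bound $O(N/(\varepsilon^2\log N))$ at distance $\varepsilon$. In our problem the inequalities concern the convolution logarithm of the law. This map is nonlinear, and its conditioning can be exponentially bad in the intensity. We use polynomial approximation and moment matching, as developed in [16, 6, 18, 21, 11]. One part of the null hypothesis is handled by first estimating the law, as in [1, 7].

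Section 2 constructs a test statistic, Section 3 states the minimax results, and Section 4 discusses computation. Section 5 concludes, and the Appendix contains the proofs.

We use the following notation. The observations are independent with law $P=(P_0,P_1,\dots)$ on $\mathbb N_0=\{0,1,\dots\}$. The $\ell^1$ norm is $\|\cdot\|$, and $x_\pm=\max(\pm x,0)$, coordinatewise for vectors. The unit mass at $x$ is $\delta_x$, and $\delta=\delta_0$. Inverses, exponentials and logarithms of vectors refer to the convolution $*$. For summable real $\nu$, put $\mathrm{CP}(\nu)=\exp(\nu-(\sum_j\nu_j)\delta)$. The class of CP laws is $\mathcal C=\{\mathrm{CP}(\nu):\nu\ge0\}$, and
$$d(P)=\inf_{Q\in\mathcal C}\|P-Q\|,\qquad d_N(P)=\inf_{Q\in\mathcal C}\sum_{k=0}^N|P_k-Q_k|\le\min\{1,d(P)\}.$$
The *risk* of a possibly randomized test is the sum of its worst-case error probabilities of the two kinds. Limits are taken as $N\to\infty$. Constants $C$ may change from line to line, and subscripts show what they depend on.

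## 2 The test statistic

We test $H_0:P\in\mathcal C$. The law $P=\mathrm{CP}(\nu)$ satisfies
$$kP_k=\sum_{j=1}^k j\nu_jP_{k-j},\qquad k\ge1.\tag{1}$$
The statistic of [4] is a weighted sum of squared empirical residuals of (1), for a parametric $\nu$. However, every law with $P_0>0$ satisfies (1) for some real sequence $\nu$. When $\nu$ is unspecified, the information lies in its signs (Katti [14]).

In this section vectors are indexed by $0,\dots,N$, and convolutions are truncated at $N$. The norm remains submultiplicative, and each $a$ with $a_0>0$ has an inverse and a unique real logarithm. Put $p=(P_0,\dots,P_N)$ and
$$\Gamma\ell=\Big(-\sum_{k=0}^N\ell_k,\ \ell_1,\dots,\ell_N\Big).$$
Under $H_0$,
$$\Gamma\log p=\Big(\sum_{j>N}\nu_j,\ \nu_1,\dots,\nu_N\Big)\ge0.\tag{2}$$
We look for negative coordinates of this vector by means of
$$\Psi(x)=\frac{T_D(1-2x)-1}{2D^2},$$
where $T_D$ is the Chebyshev polynomial of degree $D$.

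Fix $b\in(0,1)$, a lower bound for $P_0$ under the alternatives of interest. Split $3n$ observations into three blocks of size $n$, and set
$$L=\log N,\qquad D=\lceil L/20\rceil,\qquad B=\frac{3072}{b^4},\qquad \rho=\frac N{nL}+\sqrt{\frac N{nL^3}}.$$

1. Let $a$ be the vector of relative frequencies in the first block. Accept $H_0$ if $\rho>1$ or $a_0<b/2$. Otherwise, reject if $2\|a^{-1}\|>B$. If no decision has been reached, define
$$h(x)=\Gamma(a^{-1}*\delta_x),\qquad Y(x)=\Gamma(\log a-\delta)+h(x),$$
with $h(x)=0$ for $x>N$. Note that $\|h(x)\|\le B$.

2. Let $\tilde\theta_k$ and $\tilde v_k$ be the averages of $Y_k$ and $|h_k|/B$ over the second block. Put $M_k=12B(\sqrt{\tilde v_kL/n}+L/n)$ and
$$\psi_k(t)=\begin{cases}0,&\tilde\theta_k>M_k/2,\\ -t,&\tilde\theta_k<-M_k/2,\\ M_k\Psi(t/M_k),&\text{otherwise.}\end{cases}$$

3. Obtain $\hat\psi_k$ from $\psi_k$ by replacing each power $t^j$ with the average of $Y_k(X_{i_1})\cdots Y_k(X_{i_j})$ over all $j$-element subsets of the third block. Reject $H_0$ if and only if
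$$S_{n,N}=\sum_{k=0}^N\hat\psi_k>\rho.$$

## 3 Minimax properties

The first result needs no moment condition, and its null hypothesis is the whole class $\mathcal C$.

**Theorem 1.** *For each $b\in(0,1)$ there is $C_b$ such that the risk of the test of Section 2, for*
$$\mathcal C\quad\text{against}\quad\{P:P_0\ge b,\ d_N(P)\ge C_b\rho\},$$
*tends to 0 uniformly in $n$.*

No test has a better rate.

**Theorem 2.** *For each $b\in(0,1)$ there is $c_b>0$ such that the smallest risk attainable with $n$ observations, for*
$$\mathcal C\quad\text{against}\quad\{P:d_N(P)\ge c_b\min(1,\rho)\},$$
*tends to 1 uniformly in $n$. This holds even if both hypotheses are restricted to laws with $P_0\ge b$ and mean at most $N$.*

Consequently, for large $N$ and all $\varepsilon\le c_b$, the sample size needed for risk $1/3$ against $\{P_0\ge b,\ d_N(P)\ge\varepsilon\}$ is
$$\frac N{\varepsilon\log N}+\frac N{\varepsilon^2\log^3N},$$
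up to factors depending only on $b$.

Our main result removes the condition on $P_0$.

**Theorem 3.** *Consider testing $P\in\mathcal C$ against $d(P)\ge\varepsilon$, where under both hypotheses $P$ has mean at most $N$.*

*(i) For every fixed $\varepsilon>0$, there are tests using at most $C_\varepsilon N/\log N$ observations whose risk tends to 0.*

*(ii) There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the smallest risk attainable with at most $N/\log N$ observations tends to 1.*

Part (i) needs a different test. At intensity $\lambda$, the inverse of a CP law can have norm $e^{2\lambda}$. Moreover, if $\lambda$ is much larger than $\log n$, the sample typically contains no zero, and the recursion (1) cannot be started.

We replace the inverse of a CP law $H$ by a vector $h$ such that $\kappa=h*H$ is a probability vector and $\kappa*H$ is close to $H$. Since $\kappa\ge0$, smoothing by $\kappa$ preserves the sign constraints. The noise introduced by $h$ increases the required sample size only by a factor of order $\log(e\|h\|/\|\kappa\|_\infty)$, while the smoothing multiplies it by $\|\kappa\|_\infty$. Lemma 7 constructs $h$ so that the product of these two factors is bounded.

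## 4 Computation of the test statistic

The vectors $\ell=\log a$ and $a^{-1}$ start from $\ell_0=\log a_0$ and $(a^{-1})_0=1/a_0$. Their other coordinates follow from
$$ka_k=\sum_{j=1}^kj\ell_ja_{k-j},\qquad \sum_{j=0}^ka_j(a^{-1})_{k-j}=0,\qquad 1\le k\le N.$$
The averages in step 3 are normalized elementary symmetric polynomials, which can be updated one observation at a time. Thus $S_{n,N}$ takes $O(N^2+nN\log N)$ arithmetic operations. In contrast, the test in Theorem 3(i) searches lists of superpolynomial size.

## 5 Conclusions

The CP hypothesis can be tested without a model for the cluster size. For laws with mean at most $N$, at a fixed small distance, this is easier than estimating the law by a factor of order $\log N$, and no more.

Without a lower bound on $P_0$, we have not determined the dependence on $\varepsilon$, or whether a polynomial-time test attains the rate. The constants in Section 2 are conservative and have not been studied numerically, so use with small samples would require a separate calibration.

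## A APPENDIX: Proofs

**Lemma 4.** *The polynomial $\Psi$ satisfies $\Psi(0)=0$ and $\Psi\le0$ on $[0,1]$. The inequality $\Psi(x)\ge x_--D^{-2}$ holds for $x\le1$, and for all real $x$ if $D$ is even. The absolute values of the coefficients of $T_D(1-2x)$, and hence those of $\Psi$, sum to at most $6^D$.*

*Proof.* We have $|T_D|\le1$ on $[-1,1]$, and $T_D(1+y)\ge1+D^2y$ for $y\ge0$ by convexity. For even $D$, also $T_D\ge1$ on $(-\infty,-1]$. The zeros of $T_D(1-2x)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $T_D(3)\le6^D$. ∎

**Lemma 5.** *If $P_0>0$, then $\|(\Gamma\log p)_-\|\ge d_N(P)/3$. If $P\in\mathcal C$, then $\|p^{-1}\|\le P_0^{-2}$.*

*Proof.* Let $\vartheta=\Gamma\log p$. The map $\Gamma$ is its own inverse and has norm at most 2, so $\|\Gamma\vartheta_+-\log p\|\le2\|\vartheta_-\|$. By (2), $\exp(\Gamma\vartheta_+)$ is the restriction of a CP law. Hence $d_N(P)\le e^{2\|\vartheta_-\|}-1$, and the first claim follows because $d_N(P)\le1$. For the second, $\|\log p\|\le2\log(1/P_0)$ and $p^{-1}=\exp(-\log p)$. ∎

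### Proof of Theorem 1

We take $C_b\ge1$, so there is nothing to prove if $\rho>1$. Assume $\rho\le1$, which implies $n\ge N/L$.

*First block.* Put $u=p-a$. At each frequency, the Fourier transform of $u$ is an average of $n$ centred variables with modulus at most 2 and variance at most 1. Its fourth absolute moment is at most $4/n^2$. Parseval's identity and the Cauchy–Schwarz inequality give $E\|u*u\|\le2\sqrt{N+1}/n$. So, with probability tending to 1,
$$|u_0|\le b/4,\qquad\|u*u\|\le N^{0.6}/n\le\rho LN^{-0.4}.$$
We work on this event. Under the alternative, $a_0\ge b/2$, so step 1 does not accept.

Suppose that $H_0$ holds and $a_0\ge b/2$. Then $\|p^{-1}\|\le A:=16/b^2$ by Lemma 5. With $v=p^{-1}*u$ we have $\|v\|\le2A$ and $\|v*v\|\le1/2$ for large $N$. Therefore
$$\|a^{-1}\|=\Big\|p^{-1}*(\delta+v)*\sum_{i\ge0}v^{*2i}\Big\|\le2A(1+2A)\le B/2,$$
so step 1 does not reject.

It remains to treat, under either hypothesis, the case in which step 1 reaches no decision. Condition on the first block. Put $w=a^{-1}*u$ and $\theta=EY(X)=\Gamma(\log a+w)$. We have $\log p=\log a+\log(\delta+w)$. Grouping even and odd powers gives $\|\log(\delta+w)-w\|\le(1+\|w\|)\|w*w\|$ for large $N$. Hence
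$$\|\theta-\Gamma\log p\|\le C_b\rho LN^{-0.4}.\tag{3}$$

*Second block.* Let $v_k=E|h_k(X)|/B$, so that $\operatorname{Var}Y_k\le B^2v_k$. The Chernoff and Bernstein inequalities show that, outside an event of probability $3(N+1)N^{-2}$, for all $k$,
$$\sqrt{v_k}\le\sqrt{\tilde v_k}+2\sqrt{L/n},\qquad|\tilde\theta_k-\theta_k|\le B\Big(2\sqrt{v_kL/n}+\frac{4L}{3n}\Big)\le\frac{M_k}2.$$
Condition on such a block. In the first two cases of step 2, $\psi_k(\theta_k)=(\theta_k)_-$. In the third, $|\theta_k|\le M_k$. Since $\sum\tilde v_k\le1$, we also have $\sum M_k\le24BL^2\rho$. As $E\hat\psi_k=\psi_k(\theta_k)$, Lemma 4 yields
$$\|\theta_-\|-9600B\rho\le ES_{n,N}\le6^D\|\theta_-\|,\qquad 6^D\le6N^{0.09}.\tag{4}$$

*Third block.* Put $\Sigma_{kl}=\operatorname{Cov}(Y_k,Y_l)/n$. Then
$$|\Sigma_{kl}|\le\frac{M_kM_l}L,\qquad\sum_{k,l}|\Sigma_{kl}|\le\frac{2B^2}n,\qquad|\psi_k^{(j)}(\theta_k)|\le6^DD^jM_k^{1-j}\quad(j\ge1).$$
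Expand $\hat\psi_k$ in products of the centred variables $Y_k(X_i)-\theta_k$. Products over different index sets are orthogonal, so
$$\operatorname{Cov}(\hat\psi_k,\hat\psi_l)=\sum_{j=1}^D\frac{\psi_k^{(j)}(\theta_k)\,\psi_l^{(j)}(\theta_l)\,(n\Sigma_{kl})^j}{j!\;n(n-1)\cdots(n-j+1)}.$$
Since $D\le n/2$, its modulus is at most $36^DLe^{2D^2/L}|\Sigma_{kl}|$. Thus $\operatorname{Var}S_{n,N}\le C_bN^{0.2}/n=o(\rho^2)$.

Under $H_0$, (2)–(4) give $ES_{n,N}\le o(\rho)$. Under the alternative, Lemma 5, (3) and (4) give $ES_{n,N}\ge2\rho$ if the constant in the theorem is large enough. Chebyshev's inequality completes the proof. ∎

The lower bound uses two moment-matched variables. Their bounded second moments will make the nonlinear part of the CP law undetectable.

**Lemma 6.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $D\ge1$ there are random variables $U\in[0,16D^2]$ and $U'\in[-1,16D^2]$ whose first $D+2$ moments agree, with $EU^2\le C_0$ and $\Pr(U'=-1)\ge c_0$.*

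*Proof.* Let $T(x)=T_D(1-x/(8D^2))$ and $\Omega(x)=(x+1)x(x-1)(x-2)T(x)$. Give each zero $x$ of $\Omega$ the weight $1/\Omega'(x)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $D+2$.

On $[-1,2]$ we have $3/4\le T\le\cosh(1/2)$. So the moduli of the weights at $-1,0,1,2$ lie between positive absolute constants. With $\phi_j=(2j-1)\pi/(2D)$, the remaining zeros satisfy
$$x_j=16D^2\sin^2(\phi_j/2)\ge4(2j-1)^2,\qquad|T'(x_j)|=\frac1{8D\sin\phi_j}\ge\frac1{4\pi(2j-1)}.$$
Hence $(1+x_j^2)/|\Omega'(x_j)|\le Cj^{-3}$. Normalize the positive and negative parts of the measure, which have equal mass. The part charging $-1$ is the law of $U'$, and the other is the law of $U$. ∎

### Proof of Theorem 2

Additional observations cannot increase the smallest risk, and $\rho\ge1$ for $n\le N/L$. So assume $n\ge\lfloor N/L\rfloor$.

*The priors.* For a small constant $c>0$ depending on $b$, put
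$$K=\lfloor N/3\rfloor,\qquad J=\{2K+1,\dots,3K\},\qquad D=\lceil L\rceil,$$
$$\beta=\tfrac1{10}\min\{1,\log(1/b)\},\qquad\tau=c\min(1,\rho)/K,\qquad s=\tau\sqrt K.$$
Since $\min(1,\rho)^2\le4N/(nL)$, we have $ns^2\to0$.

For $k\ge1$, let $\bar\nu_k=\beta e^{-k/K}/K$ off $J$ and $\bar\nu_k=\tau EU$ on $J$. Put $\bar P=\mathrm{CP}(\bar\nu)$. For small $c$, $\|\bar\nu\|\le2\beta$. Each $k\in J$ has at least $K$ ordered representations as a sum of two elements of $\{1,\dots,2K\}$. The terms with one or two jumps therefore give
$$\bar P_k\ge\frac{\beta^2}{4K}e^{-k/K},\qquad k\ge1.\tag{5}$$

Let $V_k$, $k\in J$, be independent copies of $V$, where $V$ is $U$ or $U'$. Put $\xi_k=\tau(V_k-EU)$ on $J$ and $\xi_k=0$ elsewhere. Define
$$Q=\mathrm{CP}(\bar\nu+\xi),\qquad G=\bar P+\bar P_0\xi,\qquad Q'=G-\bar P_0\Big(\sum_k\xi_k\Big)\delta.$$
For small $c$, (5) gives $G\ge\bar P/2$, and $\|\xi\|\le\beta$ with probability tending to 1.

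The null prior is $Q$ with $V=U$, which belongs to $\mathcal C$. The alternative prior is $Q'$ with $V=U'$. When $\|\xi\|\le\beta$, both are laws with probability of zero at least $e^{-4\beta}\ge b$ and mean at most $7\beta K\le N$.

*Linearization.* We claim that, for either choice of $V$,
$$E\Big[(Q_0-G_0)^2+(Q'_0-G_0)^2+K\sum_{k\ge1}e^{k/K}(Q_k-G_k)^2\Big]\le Cs^2.\tag{6}$$
Use generating functions on the circle $|z|=e^{1/(2K)}$, and put $Z=|\xi(z)|+|\xi(1)|$. Both $\xi(z)$ and $\xi(1)$ are sums of independent centred terms of modulus at most $C\tau D^2=o(s)$, with total variance at most $Cs^2$. Bernstein's inequality gives $E(Z^je^{2Z})\le Cs^j$ for $j=2,4$. This bounds the first two terms of (6). Next,
$$\sum_{k\ge1}(Q_k-G_k)z^k=(\bar P(z)-\bar P_0)(e^{\xi(z)-\xi(1)}-1)+\bar P_0\{e^{-\xi(1)}(e^{\xi(z)}-1)-\xi(z)\}.$$
The modulus is at most $C(|\bar\nu(z)|Z+Z^2)e^Z$. The mean of $|\bar\nu(z)|^2$ on the circle is at most $C/K$. By Parseval's identity, the last term of (6) has expectation at most $C(s^2+Ks^4)\le Cs^2$. This proves the claim.

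*Separation.* Take $V=U'$. With probability tending to 1, $\bar\nu+\xi$ equals $-\tau$ on at least $c_0K/2$ points of $J$, and $\|Q^{-1}\|\le e^{6\beta}\le2$. Work with vectors truncated at $N$. If $P\in\mathcal C$ and $t=\|p-Q\|\le1/4$, the logarithmic series gives $\|\log p-\log Q\|\le4t$. Since $\log p\ge0$ on $J$, it follows that $t\ge c_0K\tau/8$. By (6), $E\sum_{k\le N}|Q_k-Q'_k|\le Cs=o(K\tau)$. Thus $d_N(Q')\ge c_0K\tau/10$ with probability tending to 1.

*Indistinguishability.* Replace the sample by independent Poisson counts with means $2nP_k$. These supply at least $n$ observations with probability tending to 1. The Hellinger bound shows that the count vectors with means $2nP$ and $2nG$ have squared total variation distance at most $2n\sum_k(P_k-G_k)^2/G_k$. By (5), (6) and $ns^2\to0$, we may replace each prior by the corresponding $G$, at a cost $o(1)$.

The two resulting mixtures are product measures that differ only on $J$. Fix $k\in J$. The Poisson mean is within $R=34n\tau D^2$ of $2n\bar P_k$. Put $a=2n\bar P_k+R$. Poisson mass functions $\pi$ satisfy
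$$\sum_i\pi_{a+x}(i)\pi_{a+y}(i)/\pi_a(i)=e^{xy/a}.$$
Expand the exponential, and use the Cauchy–Schwarz inequality and the matching moments. The squared $\ell^1$ distance between the two $k$th marginals is then at most
$$4\sum_{j>D}\frac{w^j}{j!},\qquad w=\frac{4R^2}a.$$

If the first term of $\rho$ is the larger one, then $w\le4R\le CcD$. Otherwise, (5) gives $w\le2R^2/(n\bar P_k)\le C_bc^2D$. Choose $c$ so that $w\le e^{-5}D$. Each pair of marginals is then within $N^{-2}$, and the mixtures are within $1/N$. Hence the smallest risk tends to 1, with $c_b=c_0c/10$. ∎

### Preliminary results for Theorem 3

From now on, vectors are indexed by $\mathbb Z_m=\{0,\dots,m-1\}$, where $m$ is a large prime. Convolution is cyclic, and $L=\log m$. Put $\langle a\rangle=\sum_kka_k/m$, and let $\mathcal Fa(t)=\sum_ka_ke^{2\pi ikt/m}$. On probability vectors, $\langle\cdot\rangle$ is subadditive under convolution. Parseval's identity and the Fourier expansion of $k\mapsto k/m$ give
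$$\|a\|\le\sqrt m\,\|\mathcal Fa\|_\infty,\qquad|\langle a\rangle|\le CL\|\mathcal Fa\|_\infty.\tag{7}$$
If $\nu\ge0$ and $\nu_0=0$, then Fourier inversion, Jensen's inequality and the primality of $m$ give
$$\|\mathrm{CP}(\nu)\|_\infty\le\frac1m\sum_te^{-\|\nu\|(1-\cos(2\pi t/m))}\le\frac1m+\|\nu\|^{-1/2}.\tag{8}$$

The next lemma is the regularized inversion described in Section 3. Its first step is modelled on Arak's structure theorem for concentrated CP laws [3] (see [10, Theorem 4]). Its second step uses the entropy argument of Kaimanovich and Vershik [13].

**Lemma 7.** *Let $0<\eta<1/2$. Let $\nu\ge0$ satisfy $\nu_0=0$ and $\lambda=\|\nu\|\le m$, and put $H=\mathrm{CP}(\nu)$. There is a real vector $h$ such that $\kappa=h*H$ is a probability vector and*
$$\|\kappa*H-H\|\le4\eta,\qquad\langle\kappa\rangle\le2\langle\nu\rangle+2\eta,\qquad\log\|h\|\le C_\eta\log^4(e/\|\kappa\|_\infty).$$

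*Proof.* For a probability vector $q$, write $\omega(q)=\|q*H-H\|$. This functional is convex, and it is subadditive under convolution. A Poisson law with mean $W$ and its unit shift are at $\ell^1$ distance at most $W^{-1/2}$. Consequently,
$$\omega(\mu/\|\mu\|)\le\|\mu\|^{-1/2}\qquad\text{for }0\le\mu\le\nu,\ \mu\ne0.\tag{9}$$

*Step 1: a flat factor.* Let $\operatorname{Span}(u_1,\dots,u_r)$ be the set of combinations of $u_1,\dots,u_r\in\mathbb Z_m$ with coefficients in $\{-1,0,1\}$. Put $r_0=\lceil\log(e+\lambda)\rceil$. Let $r\ge r_0$ be the least integer for which some such set has complement of $\nu$-mass at most $(r/\eta)^2$. We construct a probability vector $\kappa_2$ with
$$\omega(\kappa_2)\le\eta,\qquad\langle\kappa_2\rangle\le\langle\nu\rangle,\qquad\|\kappa_2\|_\infty\le C_\eta e^{-r/4}.\tag{10}$$

If $r=r_0$, take $\kappa_2=\mathrm{CP}(\eta\nu/\sqrt{1+\lambda})$. Its expected number of jumps is at most $\eta\sqrt\lambda$, so (10) follows from (8) and (9).

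If $r>r_0$, every span of at most $r-1$ elements has complement of mass greater than $W=((r-1)/\eta)^2$. Draw $J_1,\dots,J_{r-1}$ successively, each from the normalized restriction of $\nu$ to the complement of the span of its predecessors. Their $2^{r-1}$ subset sums are distinct. Let $\kappa_2$ be the law of the sum of a uniformly chosen subset, so that $\|\kappa_2\|_\infty\le2^{1-r}$. Applying (9) to each summand, conditionally on the earlier choices, gives $\omega(\kappa_2)\le(r-1)W^{-1/2}=\eta$. Also $\langle\kappa_2\rangle\le(r-1)\langle\nu\rangle/W$. This proves (10).

*Step 2: a small convolution power.* Fix $u_1,\dots,u_r$ as in the definition of $r$. Split $\nu=\nu^{\rm in}+\nu^{\rm out}$ into its parts on and off their span, and put $H_t=\mathrm{CP}(t\nu^{\rm in})$. Choose a measure $\tilde\nu$ on $\{-1,0,1\}^r$ whose image under $v\mapsto\sum v_iu_i$ is $\nu^{\rm in}$.

Each coordinate of the law $\mathrm{CP}(\tilde\nu)$ on $\mathbb Z^r$ has first absolute moment at most $\lambda$, and hence entropy at most $C\log(e+\lambda)$. Therefore
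$$\operatorname{Ent}(H_1)\le Cr^2,\qquad\|H_1\|_\infty\ge e^{-Cr^2}.$$

Take $s=1/\lceil2Cr^2\eta^{-4}\rceil$. The increment $\operatorname{Ent}(H_{(i+1)s})-\operatorname{Ent}(H_{is})$ is the mutual information between the first step of a random walk with step law $H_s$ and its position after $i+1$ steps. By data processing, it is nonincreasing in $i$. Thus $\operatorname{Ent}(H_{1+s})-\operatorname{Ent}(H_1)\le s\operatorname{Ent}(H_1)\le\eta^4/2$. Pinsker's inequality gives
$$\sum_xH_s(x)\,\|\delta_x*H_1-H_{1+s}\|\le\eta^2.$$
Let $x_0$ be the least $x$ for which this norm is at most $\eta$. The points below $x_0$ have $H_s$-mass at most $\eta$. So $\kappa_0=\delta_{-x_0}*H_s$ satisfies
$$\omega(\kappa_0)\le\eta,\qquad\langle\kappa_0\rangle\le\langle\nu\rangle+\eta.\tag{11}$$

*Step 3: approximate division.* Put $\phi(t)=\sum_v\tilde\nu(v)(e^{iv\cdot t}-1)$. For $0<\tau<1$, define
$$F(t)=\frac{e^{s\phi(t)+\phi(-t)}}{e^{\phi(t)+\phi(-t)}+\tau^2},\qquad\text{so that}\qquad e^{s\phi(t)}-F(t)e^{\phi(t)}=\frac{\tau^2e^{s\phi(t)}}{e^{\phi(t)+\phi(-t)}+\tau^2}.$$
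Consider complex $t$ with $|\operatorname{Im}t_j|\le w:=1/(4r(1+\lambda))$ for all $j$. There $|\phi(\pm t)-\phi(\pm\operatorname{Re}t)|\le1/2$. With $y=|e^{\phi(\operatorname{Re}t)}|\le1$, the denominator has real part at least $y^2/6+\tau^2$. The two functions are therefore analytic in this strip, and bounded by $C/\tau$ and $C\tau^s$ respectively.

Their Fourier coefficients are real. Shifting contours bounds the coefficient at $v\in\mathbb Z^r$ by the same quantities times $e^{-w\|v\|}$, and $\sum_ve^{-w\|v\|}\le(1+2/w)^r\le e^{Cr^2}$. Let $h_0$ be the image in $\mathbb Z_m$ of the coefficient sequence of $F$, and put $z=h_0*H_1-H_s$. Then
$$\|h_0\|\le e^{Cr^2}/\tau,\qquad\|z\|\le e^{Cr^2}\tau^s.$$

*Step 4: positivity.* Let $x_1$ be a mode of $H_1$, and put $h_1=h_0+\delta_{-x_1}*|z|/H_1(x_1)$. Then $h_1*H_1\ge H_s+z+|z|\ge H_s$. Its total mass is $1+\sigma$, where $0\le\sigma\le e^{Cr^2}\tau^s$. We can ensure $\sigma\le\eta$ with $\log(1/\tau)\le C_\eta r^4$.

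The probability vector $\kappa_1=\delta_{-x_0}*h_1*H_1/(1+\sigma)$ is at least $(1-\eta)\kappa_0$. By (11), $\omega(\kappa_1)\le3\eta$ and $\langle\kappa_1\rangle\le\langle\nu\rangle+2\eta$. Finally, set
$$h=(1+\sigma)^{-1}\,\delta_{-x_0}*h_1*\mathrm{CP}(-\nu^{\rm out})*\kappa_2.$$
Then $h*H=\kappa_1*\kappa_2$. Since $\|\mathrm{CP}(-\nu^{\rm out})\|\le e^{2(r/\eta)^2}$, we have $\log\|h\|\le C_\eta r^4$. All three assertions now follow from (10). ∎

**Lemma 8.** *Suppose we observe a Poisson($n$) number of independent draws from a law $p$ on $\mathbb Z_m$. Let $f,g_1,g_2,c_1,c_2$ be known vectors with $0\le f\le\gamma$ and $|g_i|\le Bf$, where $\gamma>0$ and $B\ge1$. Let $q$ be a polynomial in two variables, of total degree at most $D\ge1$, whose absolute coefficients sum to at most $6^{D+1}$. Put*
$$A_i=c_i+g_i*p,\qquad M=f*p+|c_1|+|c_2|+\gamma D/n.$$
*There is a randomized statistic $S$ with*
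$$ES=\sum_kw_kM_k\,q(A_{1k}/M_k,A_{2k}/M_k),\qquad w_k\in[1/2,1].$$
*Suppose also that $m/L\le n\le m$, that $(6B)^D\le m^{0.01}$, and that $\|f\|,\|c_1\|,\|c_2\|,\gamma,1/\gamma\le L^2$. Then, for each $t>0$ and all $m\ge m_0(t)$,*
$$\Pr(|S-ES|>t)\le\exp(-m^{0.9}).$$

*Proof.* Independently for each observation $x$, choose a random set of cells that contains $k$ with probability $f(k-x)/\gamma$ and has at most $\|f\|/\gamma+1$ elements. To do so, lay intervals of these lengths end to end, and select those hit by a uniformly shifted integer lattice. Each selected cell $k$ receives the mark $(g_1(k-x),g_2(k-x))/f(k-x)$.

Put $a_k=|c_{1k}|+|c_{2k}|+\gamma D/n$. Add to cell $k$ an independent Poisson($na_k/\gamma$) number of artificial marks $(c_{1k},c_{2k})/a_k$.

The number $K_k$ of marks in cell $k$ is Poisson with mean $nM_k/\gamma\ge D$. Given $K_k$, the marks are independent and identically distributed, with mean $(A_{1k},A_{2k})/M_k$ and coordinates bounded by $B$. When $K_k\ge D$, let $U_k$ be the U-statistic of order $D$ that estimates $q$ at this mean, obtained by using distinct marks for the factors of each monomial. Its kernel is bounded by $6(6B)^D$. Define
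$$S=\frac\gamma n\sum_{k:\,K_k\ge D}K_kU_k.$$
This has the stated mean, with $w_k=\Pr(K_k\ge D-1)\ge1/2$.

Adding a mark to cell $k$ changes its summand by at most $12D(6B)^D$. Indeed, for $K_k\ge D$ the change is $(1-D)U_k+DU'$, where $U'$ averages the kernel over the subsets containing the new mark. The case $K_k<D$ is immediate.

Thus $S$ is a function of a Poisson process of total intensity at most $I=m^{1+o(1)}$, and adding one point changes it by at most $u=m^{-0.99+o(1)}$. For any such function, Wu's inequality [20, Proposition 3.1] states that
$$\Pr(|S-ES|>t)\le2\exp\Big\{-\frac t{2u}\log\Big(1+\frac t{uI}\Big)\Big\}.$$
The right side is $\exp(-m^{0.98-o(1)})$. ∎

We next derive a form of the distance tests of [18, 11] with very small error probability.

**Lemma 9.** *Fix $t>0$. Let $\kappa$ be a known probability vector, and let $p^\circ$ denote either $\kappa$ or $\kappa*p$. If $C_tm/L\le n\le m$ and $m\ge m_0(t)$, a Poisson($n$) sample distinguishes $\|p-p^\circ\|\le t$ from $\|p-p^\circ\|\ge5t$, with error probabilities at most $\exp(-m^{0.9})$.*

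*Proof.* Let $D$ be the largest even integer with $6^D\le m^{0.01}$. Let $W_1,W_2$ be independent, with a Jackson kernel as density. This is an even nonnegative trigonometric polynomial on $[-\pi,\pi]$ of degree at most $D/2$, with second moment at most $C/D^2$. For $x=\sin^2(\phi/2)$ and $y=\sin^2(\phi'/2)$, put
$$q(x,y)=E\Big|\sin^2\frac{\phi+W_1}2-\sin^2\frac{\phi'+W_2}2\Big|.$$
This is a combination of the products $T_i(1-2x)T_j(1-2y)$, $i,j\le D/2$, with coefficients bounded by 4. By Lemma 4, it meets the coefficient condition of Lemma 8. Since $|\sin^2((\phi+w)/2)-x|\le\sqrt x\,|w|+w^2/4$,
$$\big|q(x,y)-|x-y|\big|\le C\big(\sqrt{x+y}/D+D^{-2}\big)\quad\text{on }[0,1]^2.$$

Apply Lemma 8 with $A_1=p$, $A_2=p^\circ$, $f=\delta+\kappa$, $\gamma=2$ and $B=1$. By the Cauchy–Schwarz inequality, $ES$ differs from $\sum_kw_k|p_k-p^\circ_k|$ by at most $C(\sqrt v+v)$, where
$$v=\|M\|/D^2\le3/D^2+2m/(nD).$$
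For large $C_t$ this difference is at most $t/10$. Reject when $S>2t$. ∎

### Proof of Theorem 3

Part (ii) follows from Theorem 2 with $b=1/2$, because $d\ge d_N$.

For part (i), assume $\varepsilon\le1$. Put $\beta=\varepsilon/300$, $\Lambda=2\log(1/\beta)$ and $\eta=c\beta/\Lambda^2$, where $c\le1/8$ is a small absolute constant. Choose a prime $m\in[N/\eta,2N/\eta]$, and put $\Delta=L^{3/2}$.

Reduce the observations modulo $m$, and let $p$ be their law. We use one sample of size $n=\lceil C_\varepsilon m/L\rceil$ and an independent sample of Poisson($n$) size. With probability tending to 1, $3n$ observations suffice for both.

By Markov's inequality, reduction modulo $m$ changes a law by at most $2/m$ times its mean in $\ell^1$. Hence
$$d(P)\le\|p-\mathrm{CP}(\mu)\|+2\langle\mu\rangle+2\eta\qquad\text{for every }\mu\ge0\text{ on }\mathbb Z_m.\tag{12}$$

Under $H_0$, $p=\mathrm{CP}(\nu)$ with $\nu\ge0$, $\nu_0=0$ and $\langle\nu\rangle\le\eta$. Let $\nu'$ be $\nu$ rounded down to multiples of $1/\Delta$, and put $\nu''=\nu-\nu'$.

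Call a probability vector *diffuse* if it is the sum of a nonnegative vector bounded by $1/\Delta$ and a nonnegative vector of mass at most $\beta$. Call $\nu$ *concentrated* if
$$\|\nu\|\le L^4,\qquad\|\nu''\|\le\Lambda,\qquad\mathrm{CP}(\nu')\text{ is not diffuse.}$$
We construct one test for the non-concentrated case and one for the concentrated case, and accept $H_0$ if either accepts. Each will accept its own part of $H_0$, and reject every alternative, with probability tending to 1 uniformly.

**Step 1: the non-concentrated case.** Put $k=\lceil m/(\beta^2\Delta)\rceil$. Let $q$ be diffuse, and let $\hat R$ be the empirical law of $k$ draws from any law $R$. Bounding the flat part of $q$ in $\ell^2$ gives
$$E\|q*(R-\hat R)\|\le2\beta+\sqrt{m/(\Delta k)}\le3\beta.\tag{13}$$

Suppose that $\|\nu\|>L^4$ or $\|\nu''\|>\Lambda$. Then $q=\mathrm{CP}(\nu/2)$ is diffuse. In the first case this follows from (8). In the second, except with probability $\beta$, the sum contains a jump with law $\nu''/\|\nu''\|\le1/\Delta$. For independent empirical laws $\hat q_1,\hat q_2$ of $k$ draws from $q$,
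$$p-\hat q_1*\hat q_2=q*(q-\hat q_1)+q*(q-\hat q_2)-(q-\hat q_1)*(q-\hat q_2).$$
By (13) and Parseval's identity, the expected norm is at most $6\beta+\sqrt m/k\le7\beta$.

In the remaining non-concentrated case, $\mathrm{CP}(\nu')$ is diffuse and has at most $m^{L^6}$ possible values. By (13), $p$ is within $3\beta$ of its convolution with some empirical law of $k$ points.

The number of such empirical laws is at most $(2em/k)^k=\exp(o(m/L))$. So the non-concentrated null laws have a $14\beta$-net, consisting of null laws, of cardinality $\exp(o(m/L))$.

Use the first sample to choose the minimum distance estimate $\tilde p$ from this net. Its $\ell^1$ error is at most three times the best error in the net, plus four times the largest empirical deviation over the sets where one member exceeds another [8, Theorem 6.3]. By Hoeffding's inequality, $\|\tilde p-p\|\le43\beta$ with probability tending to 1 under these nulls. Under the alternative, (12) gives $\|\tilde p-p\|\ge\varepsilon-4\eta\ge215\beta$. Lemma 9, applied to the second sample, distinguishes the two situations.

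**Step 2: the test for the concentrated case.** A *candidate* is a pair $(\nu',\mu)$ of nonnegative vectors, vanishing at 0, such that:

- the entries of $\nu'$ are multiples of $1/\Delta$, $\|\nu'\|\le L^4$, $\langle\nu'\rangle\le\eta$, and $H=\mathrm{CP}(\nu')$ is not diffuse;
- the entries of $\mu$ are multiples of $m^{-3/4}$, $\|\mu\|\le2\Lambda$ and $\langle\mu\rangle\le2\eta$.

There are at most $\exp(m^{0.8})$ candidates. For each one, take $h$ and $\kappa$ from Lemma 7 applied to $H$, and put
$$p'=\mathrm{CP}(\nu'+\mu),\qquad g=h*\mathrm{CP}(-\mu),\qquad\zeta=g*(p-p'),\qquad\theta=\kappa*\mu+\zeta.$$
Note that $g*p'=\kappa$, and that $\theta$ is a known affine function of $p$.

We first set up a test of the sign of $\theta$. Since $H$ is not diffuse, the set $A=\{x:H(x)>1/\Delta\}$ satisfies $|A|\le\Delta$ and $H(A)>\beta$. Put $\gamma_0=\|\kappa\|_\infty$. Then
$$\Delta\gamma_0\ge(\kappa*H)(A)\ge\beta-4\eta\ge\beta/2.$$
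The vector $f_0(x)=\beta^{-1}\max_{y\in A}\kappa(x+y)$ satisfies
$$f_0*H\ge\kappa,\qquad\|f_0\|_\infty\le\gamma_0/\beta,\qquad\|f_0\|\le\Delta/\beta.\tag{14}$$
Set
$$B=\|g\|/\gamma_0,\qquad f=e^\Lambda f_0+|g|/B,\qquad\gamma=(e^\Lambda/\beta+1)\gamma_0.$$
As $1\le\|g\|\le e^{4\Lambda}\|h\|$, Lemma 7 gives $\log(6B)\le C_\varepsilon\log^4(e/\gamma_0)$. Therefore
$$\log(6B)\le C_\varepsilon\log^4L,\qquad\gamma\log(6B)\le C_\varepsilon.\tag{15}$$

Let $D$ be the largest even integer with $(6B)^D\le m^{0.01}$. Apply Lemma 8 with $q(x,y)=\Psi(x)$, $g_1=g$, $c_1=\kappa*\mu-\kappa$ and $g_2=c_2=0$, so that $A_1=\theta$. Its hypotheses hold for large $m$. Since $D$ is of order $L/\log(6B)$, (14) and (15) give
$$\frac{\|M\|}{D^2}\le\frac{C_\varepsilon\Delta}{D^2}+\frac{\gamma m}{nD}\le o(1)+\frac{C_\varepsilon m}{nL}\le\frac\eta2,$$
provided the constant in $n$ is large enough. By Lemma 4, for every $p$,
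$$ES\ge\|\theta_-\|/2-\eta/2.\tag{16}$$

Let $\hat p$ be the empirical law of the first sample. A candidate *passes* if all of the following hold:

- (a) $\|\mathcal F(\hat p-p')\|_\infty\le3m^{-1/3}$;
- (b) the test of Lemma 9 accepts $\|\kappa*p-p\|\le4\eta$;
- (c) $S\le\eta$.

The test accepts if some candidate passes.

By Hoeffding's inequality and a union bound, the following event has probability tending to 1: $\|\mathcal F(\hat p-p)\|_\infty\le m^{-1/3}$, no test in (b) errs, and $|S-ES|\le\eta/2$ for every candidate. We work on this event.

**Step 3: concentrated null laws are accepted.** Take the true $\nu'$. Let $m^{3/4}\mu_j$ be independent Poisson variables with means $m^{3/4}\nu''_j$. By Bernstein's inequality, some realization satisfies $\|\mathcal F\xi\|_\infty\le m^{-1/3}$, where $\xi=\nu''-\mu$. By (7), $(\nu',\mu)$ is a candidate.

For this candidate, $\|\mathcal F(p-p')\|_\infty\le2m^{-1/3}$, so (a) holds. Since $p=H*\mathrm{CP}(\nu'')$, Lemma 7 gives $\|\kappa*p-p\|\le4\eta$, so (b) holds.

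For (c), use $p=p'*\mathrm{CP}(\xi)$ to write
$$\theta=\kappa*\nu''+z,\qquad z=\kappa*(\mathrm{CP}(\xi)-\delta-\xi).$$
By (7) and the bound $|e^x-1-x|\le|x|^2$ for $|x|\le1$,
$$\|z\|\le4\sqrt m\,m^{-2/3}+\Big|\sum_j\xi_j\Big|\le5m^{-1/6}.$$
Moreover, $\nu''\le e^\Lambda\mathrm{CP}(\nu'')$, so (14) yields
$$0\le\kappa*\nu''\le e^\Lambda f_0*p\le M.$$
Now $|\theta|\le BM$, $\Psi\le0$ on $[0,1]$, and $|\Psi'|\le D(6B)^D$ on $[-B,B]$. Hence $ES\le D(6B)^D\|z\|=o(1)$, and (c) holds.

**Step 4: alternatives are rejected.** Suppose that some candidate passes. Then (a), (b), (c) and (16) give
$$\|\mathcal F(p-p')\|_\infty\le4m^{-1/3},\qquad\|\kappa*p-p\|\le20\eta,\qquad\|\theta_-\|\le4\eta.$$
We show that $p$ is close to $\mathrm{CP}(\nu'+\theta_+)$.

By (15), $\|g\|=m^{o(1)}$, so $\|\mathcal F\zeta\|_\infty\le m^{-1/3+o(1)}$. From (7),
$$\|\exp\zeta-\delta-\zeta\|=o(1),\qquad\langle\zeta\rangle=o(1).$$
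The coordinates of $\zeta$ sum to zero, and $\zeta\ge-\kappa*\mu-\theta_-$. Thus $\|\zeta\|\le5\Lambda$.

Replacing $\mu$ by $\kappa*\mu$ adds one factor $\kappa$ for each jump. Therefore
$$\|\mathrm{CP}(\nu'+\kappa*\mu)-p'\|\le\|\mu\|\,\|\kappa*H-H\|\le8\Lambda\eta.$$
Since $\mathrm{CP}(\nu'+\theta)=\mathrm{CP}(\nu'+\kappa*\mu)*\exp\zeta$, this vector is within $C\Lambda^2\eta+o(1)$ of
$$p'*(\delta+\zeta)=p+(p'-\kappa*p')+(\kappa*p-p).$$
The right side is within $24\eta$ of $p$. Replacing $\theta$ by $\theta_+$ costs at most $\|\mathrm{CP}(-\theta_-)-\delta\|\le e^{8\eta}-1$. Hence
$$\|p-\mathrm{CP}(\nu'+\theta_+)\|\le C\Lambda^2\eta+o(1).$$

Finally, Lemma 7 gives $\langle\kappa\rangle\le4\eta$, so
$$\langle\nu'+\theta_+\rangle\le\langle\nu'\rangle+\langle\mu\rangle+\|\mu\|\langle\kappa\rangle+\langle\zeta\rangle+\|\theta_-\|\le C\Lambda\eta+o(1).$$
By (12), $d(P)\le C\Lambda^2\eta+o(1)$. This is less than $\varepsilon$ for small $c$ and large $N$. So no candidate passes under the alternative. ∎
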